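\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Halfspaces Are Asymptotically Edge-Isoperimetric for Spread Families of Bounded Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jakhar, Kurri, Chillara and Prabhakaran (2026) asked how many edges $N$ binary words can span when two words are adjacent if the set of positions where they differ lies in a given family $\F$. They obtained upper bounds from the fractional form of Shearer's lemma. We determine the maximum, up to an error $o(N|\F|)$ as $N\to\infty$, for every family of sets of bounded size that is spread, meaning that its codegrees are on average negligible compared with its degrees. No symmetry is assumed, and the degrees may grow arbitrarily slowly. The answer is a maximum over product distributions of entropy at most $\log N$, and halfspaces attain the optimal edge density asymptotically. The result follows from a functional inequality that also determines the largest eigenvalue and holds over bounded alphabets. For arbitrary families of pairs we obtain a formula with relative error $o(1)$, provided that $\log N\gg\log^2n$, where $n$ is the word length, and that the maximum is much larger than $N\log N$. In that case the product of a subcube and a Hamming ball attains the optimal density asymptotically.
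\end{abstract}

\section{Introduction}
Let $\F$ be a family of nonempty subsets of $[1:n]$, called \emph{patterns}. Join two words of $\{0,1\}^n$ when the set of positions where they differ is a pattern. The result models the confusability graph of a channel whose behavior depends on where the errors fall. Jakhar \emph{et al.}~\cite[Section~V]{JKCP} asked how large the number $e(V)$ of edges inside a set $V$ can be, in terms of $|V|$ and $\F$. From the fractional inequality of Madiman and Tetali~\cite{MT}, they derived
\begin{align}\label{eq:source}
 e(V)\le \tfrac12\, r(\F)\,|V|\log|V|,
\end{align}
where $r(\F)$ is the largest number of patterns through one position. They also gave refinements that use further information about $V$. If all patterns have size $k$, then \eqref{eq:source} is no better than the trivial bound $\frac12|\F||V|$ once $|V|\ge2^{n/k}$.

Most earlier work concerns families defined by Hamming distance. For singletons the exact answer is classical~\cite{Harper,Hart}. The problem for larger distances goes back to Kahn, Kalai and Linial~\cite{KKL}, and Sason~\cite{Sason} studied it through Han's inequality. Rashtchian and Raynaud~\cite{RR} and Kirshner and Samorodnitsky~\cite{KS} proved bounds that are tight up to factors depending on the distance. Zeng~\cite{Zeng} obtained asymptotics for the related Kleitman--West problem in a fixed layer of the cube. The compressions of \cite{RR} and the Krawtchouk polynomials of \cite{KS} depend on invariance under all permutations of the positions, which a general family does not have.

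We solve the problem asymptotically for a large class of families with no symmetry. Our results are the following.
\begin{itemize}[leftmargin=*]
\item For spread families of patterns of bounded size, we prove a functional inequality that compares any distribution on at most $N$ points with product distributions of entropy at most $\log N$ (Theorem~\ref{thm:functional}). It determines the largest edge density, the largest normalized eigenvalue and the smallest normalized influence of an $N$-point set, up to an explicit additive error. Halfspaces are optimal up to that error (Theorem~\ref{thm:main} and Corollary~\ref{cor:influence}). The class includes every linear hypergraph of bounded rank whose average degree tends to infinity.
\item For an arbitrary family of pairs and $\log N\gg\log^2n$, we determine the largest average degree up to a factor $1\pm\varepsilon$ and an additive term $O_\varepsilon(\log N)$ (Theorem~\ref{thm:graphs}). This reaches sets whose edge density tends to zero.
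\item For every family, we replace \eqref{eq:source} by the best bound on the density that is concave in $\log|V|$. For spread families of bounded patterns, we show that subspaces minimize the normalized edge boundary up to a factor $2$ and a vanishing additive term (Theorem~\ref{thm:subspaces}).
\end{itemize}

The main proof sends a random point of $V$ through an erasure channel and considers the law of each input symbol given all the \emph{other} outputs. These posteriors, and the bound on their mean total entropy, are familiar from EXIT functions~\cite{AKtB}. That random conditioning removes correlations is the pinning lemma of Montanari~\cite{Montanari} and of Raghavendra and Tan~\cite{RT}, which was used for mean-field approximation in \cite{JKR}. Our way of using small codegrees is modeled on the sampling argument of Katz and Trevisan~\cite{KT}. These ideas control the entropy only on average, so they give only a concave envelope of the answer. The answer itself need not be concave in $\log N$. The additional step is an upper tail bound for the total posterior entropy (Lemma~\ref{lem:tail}).

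\section{Preliminaries}
\textit{Notation}: Logarithms are binary. We write $H$ for entropy, $h$ for the binary entropy function and $D$ for relative entropy. The Hellinger distance is $\He(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$, and it satisfies $\He(Q,Q')^2\le D(Q\|Q')$.

We allow larger alphabets. Let $G=G_1\times\dots\times G_n$, where each $G_i$ is an abelian group with $2\le|G_i|\le q$. Let $\F=-\F$ be a nonempty subset of $G\setminus\{0\}$ whose members have at most $k$ nonzero coordinates. In the \emph{binary case} every $G_i$ is $\mathbb F_2$, and we identify a pattern with its support. For nonempty $V\subseteq G$, join $x,y\in V$ if $x-y\in\F$. Let $e(V)$ be the number of edges, and put
\begin{align}
 \rho(V)=\frac{2e(V)}{|\F||V|},\qquad
 \lambda(V)=\frac{\text{largest adjacency eigenvalue of this graph}}{|\F|}.
\end{align}
Then $0\le\rho(V)\le\lambda(V)\le1$. Let $\rho_\F(N)$ and $\lambda_\F(N)$ be the maxima of these quantities over $|V|=N$. A \emph{threshold set} has the form $\{x:\sum_iw_i(x_i)\le\theta\}$ for functions $w_i:G_i\to\mathbb R$. In the binary case it is a halfspace.

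\begin{definition}[Spread parameter]
Let $S$ be the support of a uniformly random $s\in\F$, and let $d_i=\PP(i\in S)$, so that $\sum_id_i\le k$. If $d_i>0$, let $\eta_i$ be the probability that $|S\cap S'|\ge2$, where $S$ and $S'$ are independent copies, each conditioned to contain $i$. Put
\begin{align}
 \eta=\eta(\F)=\sum_{i:d_i>0}d_i\eta_i .
\end{align}
A sequence of families is spread if $\eta\to0$.
\end{definition}

If $\PP(j\in S\mid i\in S)\le\kappa$ for all $i\ne j$, then $\eta\le k^2\kappa$. In the binary case, if distinct patterns share at most one position, then $\eta\le n/|\F|$.

\begin{definition}[Overlaps]
For a distribution $Q$ on a finite abelian group and an element $s$, let
\begin{align}
 \omega_1(Q,s)=\sum_x\min\{Q(x),Q(x+s)\},\qquad
 \omega_2(Q,s)=\sum_x\sqrt{Q(x)Q(x+s)}.
\end{align}
For $a\in\{1,2\}$ and $Q$ on $G$, let $\Omega_a(Q)$ be the average of $\omega_a(Q,s)$ over $s\in\F$, and let
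\begin{align}
 \Psi_a(M)=\max\Big\{\Omega_a(P_1\times\dots\times P_n):\ \sum_iH(P_i)\le M\Big\}.
\end{align}
\end{definition}

If $Q$ is uniform on $V$, then $\Omega_1(Q)=\rho(V)$. By the Perron--Frobenius theorem, $\lambda(V)$ is the maximum of $\Omega_2(Q)$ over $Q$ supported in $V$. We use three properties of overlaps, in which $S=\supp(s)$.
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item We have $0\le\omega_1\le\omega_2\le1$ and $|\omega_a(Q,s)-\omega_a(Q',s)|\le2\He(Q,Q')$. For $a=2$ this follows from the Cauchy--Schwarz inequality. For $a=1$ the difference is at most $\|Q-Q'\|_1\le2\He(Q,Q')$.
\item Passing to a marginal cannot decrease an overlap, because the minimum and the geometric mean are superadditive. In particular, if $X\sim Q$ and $R\cap S=\emptyset$, then $\omega_a(Q,s)\le\E\,\omega_a(\mathrm{Law}(X_S\mid X_R),s_S)$.
\item If $P$ is a product, then $\omega_a(P,s)$ depends only on $(P_i)_{i\in S}$. For each $i\in S$ it is at most $\omega_a(P_i,s_i)\le2\sqrt{H(P_i)}$. The last bound is (O1) applied to $P_i$ and the point mass at its mode, whose divergence from $P_i$ is at most $H(P_i)$.
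\end{enumerate}

\section{A Variational Formula for Spread Families}
In this section $2\le N\le|G|$, $M=\log N$, and
\begin{align}\label{eq:delta}
 \delta=\max\big\{\eta^{1/(k+3)},\,M^{-1/6}\big\}.
\end{align}
The letter $C$ denotes constants that depend only on $k$ and $q$.

\begin{theorem}\label{thm:functional}
If a distribution $Q$ on $G$ is supported on at most $N$ points, then
\begin{align}
 \Omega_a(Q)\le\Psi_a(\log N)+C\delta,\qquad a\in\{1,2\}.
\end{align}
\end{theorem}

Appendix~\ref{app:post} develops the properties of the erasure posteriors, and Appendix~\ref{app:functional} deduces Theorem~\ref{thm:functional} from them. The inequality is sharp up to its error term at every size. This gives our main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
We have
\begin{align}
 |\rho_\F(N)-\Psi_1(\log N)|\le C\delta,\qquad |\lambda_\F(N)-\Psi_2(\log N)|\le C\delta .
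\end{align}
Moreover, there are threshold sets $V_1,V_2$ of size at most $N$ with $\rho(V_1)\ge\rho_\F(N)-C\delta$ and $\lambda(V_2)\ge\lambda_\F(N)-C\delta$.
\end{theorem}

Thus, for fixed $k$ and $q$, spread families and $N\to\infty$, the largest number of edges on $N$ vertices is
\begin{align}
 \tfrac12N|\F|\big(\Psi_1(\log N)+o(1)\big),
\end{align}
uniformly in $n$. In the binary case, a search over subsets of $\{0,1\}^n$ is replaced by an optimization over $n$ Bernoulli parameters.

The average influence $I_\F(\mathcal A)$ studied in \cite[Theorem~9]{JKCP} is the probability that exactly one of $x$ and $x+s$ lies in $\mathcal A$, for uniform $x\in G$ and $s\in\F$. It equals $2(1-\rho(\mathcal A))|\mathcal A|/|G|$, so Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}\label{cor:influence}
In the binary case,
\begin{align}
 \Big|\frac{2^{n-1}}{N}\min_{|\mathcal A|=N}I_\F(\mathcal A)-\big(1-\Psi_1(\log N)\big)\Big|\le C\delta .
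\end{align}
\end{corollary}

\begin{remark}
For the family of all singletons, Theorem~\ref{thm:main} gives the leading terms of the edge-isoperimetric inequality and of the Faber--Krahn inequality on the cube~\cite{Sam}. The proofs use only the law of $s$, so patterns may also be counted with multiplicities.
\end{remark}

\begin{example}[Sparse random families]
Fix $k$ and $0<\alpha<1$. In the binary case, let $\F$ consist of $m$ independent uniform $k$-sets, where $m/n\to\infty$ arbitrarily slowly. Then $\rho_\F(\lfloor2^{\alpha n}\rfloor)$ converges in probability to
\begin{align}\label{eq:Phi}
 \sup\ \E\,\omega_1\big(\mathrm{Ber}(p_1)\times\dots\times\mathrm{Ber}(p_k),(1,\dots,1)\big),
\end{align}
where the supremum is over i.i.d.\ random parameters $p_1,\dots,p_k$ with $\E h(p_1)\le\alpha$.

Indeed, $\E\eta\le n/m+k^3/(n-1)$. Order each pattern at random. By Hoeffding's inequality and a union bound, with high probability each of the $2^{kn}$ boxes $A_1\times\dots\times A_k\subseteq[1:n]^k$ contains a fraction $\prod_j(|A_j|/n)+o(1)$ of the patterns. By uniform continuity, $\Omega_1(P)$ is then within $o(1)$ of the expectation in \eqref{eq:Phi} under the empirical law of the parameters of $P$, uniformly over products $P$. Finally, every feasible law in \eqref{eq:Phi} is a limit of feasible empirical laws.
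\end{example}

\begin{remark}
Some hypothesis on $\F$ is necessary. If $\F$ is a perfect matching of $[1:n]$, its span shows that $\rho_\F(2^{n/2})=1$. On the other hand, $\Psi_1(n/2)\le\frac12$, because $2\min\{p,1-p\}\le h(p)$. Larger alphabets repair this example, since treating each matched pair as one symbol gives $\eta=0$. In general, Theorem~\ref{thm:main} applies to any family that becomes spread when the positions are grouped into blocks of bounded size. One may first discard a fraction $\beta$ of the patterns, which changes $\rho$, $\lambda$ and $\Psi_a$ by at most $\beta$. This covers the cyclic intervals of fixed length in \cite[Example~1]{JKCP}.
\end{remark}

\section{Arbitrary Families of Pairs}
The error in Theorem~\ref{thm:main} is additive, so the theorem says little when the optimal density is very small. For pairs we can obtain a relative error and dispense with spreadness. Consider the binary case, and let $\F$ be the edge set of a graph $\Gamma$ on $[1:n]$. Write $e_\Gamma(A)$ for the number of edges of $\Gamma$ inside $A$, and define
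\begin{align}
 \Theta(M)=\max\big\{(1-2p)\,e_\Gamma(A)+2p\,e_\Gamma(B)\big\}.
\end{align}
Here the maximum is over $A\subseteq B\subseteq[1:n]$ and $p\in[0,\frac12]$ with $|A|+h(p)|B\setminus A|\le M$.

\begin{theorem}\label{thm:graphs}
There are absolute constants $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $N\le2^n$, and suppose that $M=\log N\ge4\delta^{-5}\log^2(2n)$. Then, for every graph $\Gamma$,
\begin{align}
 (1-C\delta)\,\Theta(M)\le\max_{|V|=N}\frac{2e(V)}{N}\le(1+C\delta)\,\Theta(M)+8\delta^{-2}M .
\end{align}
Moreover, some product of a subcube and a Hamming ball has at most $N$ points and average degree at least $(1-C\delta)\Theta(M)$.
\end{theorem}

The proof is in Appendix~\ref{app:graphs}. Suppose that $M/\log^2n\to\infty$. Then the largest number of edges is $(\frac12+o(1))N\Theta(M)$ whenever it is much larger than $NM$. If $\Gamma$ has no isolated vertex, then $\Theta(M)\ge\lfloor M/2\rfloor$, so the largest number of edges is in any case within an absolute factor of $N\Theta(M)$. Products of two Hamming spheres solve a different asymptotic isoperimetric problem, studied by Barvinok and Samorodnitsky~\cite{BS}.

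\begin{example}[Expanders]
Let $\Gamma$ be $d$-regular, with all other eigenvalues at most $\mu$ in absolute value, where $\mu\ge1$. Put $\ell=\log(n/M)$. If $M/\log^2n\to\infty$, $\ell\to\infty$ and $\ell=o(d/\mu)$, then
\begin{align}
 \max_{|V|=N}e(V)=(1+o(1))\,\frac{d\,N\log N}{2\log(n/\log N)} .
\end{align}
This is smaller than \eqref{eq:source} by the factor $\ell$.

To see this, use the expander mixing bound $e_\Gamma(B)\le d|B|^2/(2n)+\mu|B|/2$. A feasible triple has $|A|\le M$ and $2p|B|\le h(p)|B|\le M$. Its value is therefore at most $dp|B|^2/n+o(dM/\ell)$. If $|B|\le n/\ell^2$, the first term is also $o(dM/\ell)$. Otherwise $\log(1/p)\ge(1-o(1))\ell$, and so $p|B|\le(1+o(1))M/\ell$. The choice $A=\emptyset$, $B=[1:n]$ attains this bound, and hence $\Theta(M)\sim dM/\ell\gg M$.
\end{example}

\section{Comparison with Subspaces}
Now let each $G_i$ be a vector space over $\mathbb F_2$. A subspace $W$ has $\rho(W)=|\F\cap W|/|\F|$. Let $\sigma(x)$ be the maximum of this ratio over $\dim W\le x$, and let $\hat\sigma$ be the least concave majorant of $\sigma$ on $[0,\infty)$.

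\begin{theorem}\label{thm:subspaces}
The following hold.
\begin{enumerate}[leftmargin=*]
\item For every family $\F$ and every nonempty $V$, we have $\rho(V)\le\hat\sigma(\log|V|)$.
\item With $\delta$ as in \eqref{eq:delta} and $C=C(k,q)$, we have $\lambda_\F(N)^2\le\sigma(\log N)+C\delta$. Consequently,
\begin{align}\label{eq:factor2}
 1-\sigma(\log N)\le2\big(1-\rho_\F(N)\big)+C\delta .
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:subspaces}.

\begin{remark}
Part 1 implies \eqref{eq:source}. A binary subspace of dimension $j$ has $j$ positions that meet the support of each of its nonzero vectors, so it contains at most $r(\F)j$ patterns. The idea of combining isoperimetry with linear independence of the edge directions also appears in work of Alon, Buci\'c and Sauermann~\cite{ABS}. The exponent $2$ in Part 2 cannot be lowered. For singletons and $\log N=nh(p)$, we have $\sigma\to h(p)$ and $\lambda_\F(N)\ge2\sqrt{p(1-p)}-o(1)$, and $p$ may be arbitrarily small.
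\end{remark}

The formula of Theorem~\ref{thm:main} does not cover general families of bounded degree, and its constants depend on the pattern size. The factor $2$ in \eqref{eq:factor2}, however, does not depend on $k$ or $q$. This suggests asking whether $1-\sigma(\log N)\le C_0(1-\rho_\F(N))$ holds with an absolute constant $C_0$, for every family and every $N$ that is a power of two. We have not been able to decide this.

\begin{thebibliography}{99}
\bibitem{JKCP} G. Jakhar, G. R. Kurri, S. Chillara, and V. M. Prabhakaran, ``On Han- and Shearer-type information inequalities: Equality conditions and combinatorial applications,'' arXiv:2610.18693, 2026.
\bibitem{MT} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Harper} L. H. Harper, ``Optimal assignments of numbers to vertices,'' \emph{J. SIAM}, vol.~12, 1964.
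\bibitem{Hart} S. Hart, ``A note on the edges of the $n$-cube,'' \emph{Discrete Math.}, vol.~14, 1976.
\bibitem{KKL} J. Kahn, G. Kalai, and N. Linial, ``The influence of variables on Boolean functions,'' in \emph{Proc. FOCS}, 1988.
\bibitem{Sason} I. Sason, ``Information inequalities via submodularity and a problem in extremal graph theory,'' \emph{Entropy}, vol.~24, 2022.
\bibitem{RR} C. Rashtchian and W. Raynaud, ``Edge isoperimetric inequalities for powers of the hypercube,'' arXiv:1909.10435, 2019.
\bibitem{KS} N. Kirshner and A. Samorodnitsky, ``A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres,'' arXiv:1909.11929, 2019.
\bibitem{Zeng} J. Zeng, ``Uniform asymptotics for the Kleitman--West problem,'' arXiv:2611.05162, 2026.
\bibitem{AKtB} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
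\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{JKR} V. Jain, F. Koehler, and A. Risteski, ``Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective,'' in \emph{Proc. STOC}, 2019.
\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.
\bibitem{Sam} A. Samorodnitsky, ``A modified logarithmic Sobolev inequality for the Hamming cube and some applications,'' arXiv:0807.1679, 2008.
\bibitem{BS} A. Barvinok and A. Samorodnitsky, ``Random weighting, asymptotic counting, and inverse isoperimetry,'' arXiv:math/0302177, 2003.
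\bibitem{ABS} N. Alon, M. Buci\'c, and L. Sauermann, ``Unit and distinct distances in typical norms,'' \emph{Geom. Funct. Anal.}, vol.~35, 2025.
\end{thebibliography}

\appendices

\section{Erasure Posteriors}\label{app:post}
Let $X\sim Q$, where $Q$ is supported on at most $2^M$ points, and let $0<\delta\le\frac14$ be arbitrary. For $t\in(0,1)$, let $T$ contain each index with probability $t$, independently of the other indices and of $X$. Put $R=[1:n]\setminus T$. Let $Y_i=X_i$ for $i\in R$, and let $Y_i$ be an erasure symbol for $i\in T$. Define the random distributions
\begin{align}
 P_j=\mathrm{Law}(X_j\mid Y_{-j}),\qquad P_j^{(i)}=\mathrm{Law}(X_j\mid Y_{-\{i,j\}}),\qquad P=P_1\times\dots\times P_n,
\end{align}
where a minus sign indicates omitted coordinates. Thus $P_i^{(i)}=P_i$, and every $P_j^{(i)}$ is a function of $Y_{-i}$. For $B\subseteq[1:n]$, let
\begin{align}
 \phi_j(B)=H\big(X_j\mid X_{[1:n]\setminus(B\cup\{j\})}\big)\in[0,\log q].
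\end{align}
This quantity does not depend on whether $j\in B$, and $\E H(P_j)=\E\phi_j(T)$.

\begin{lemma}\label{lem:choice}
There is $t\in[\delta,2\delta]$ for which
\begin{align}\label{eq:choice}
 \E H(P)\le2M\qquad\text{and}\qquad\sum_{i,j}\E\He\big(P_j,P_j^{(i)}\big)^2\le\frac{2M}{\delta}.
\end{align}
\end{lemma}
\begin{proof}
Let $g(t)=\E H(P)=\sum_j\E\phi_j(T)$. For each fixed $R$, the chain rule gives
\begin{align}
 \sum_{j\in R}H(X_j\mid X_{R\setminus\{j\}})\le H(X_R)\le M .
\end{align}
Averaging over $R$ gives $(1-t)g(t)\le M$. Hence $0\le g\le2M$ on $[\delta,2\delta]$. By the mean value theorem, some $t$ in this interval has $g'(t)\le2M/\delta$. Differentiating the polynomial $g$ gives
\begin{align}
 g'(t)&=\sum_{i\ne j}\E\big[\phi_j(T\cup\{i\})-\phi_j(T\setminus\{i\})\big]=\sum_{i\ne j}I(X_j;X_i\mid Y_{-\{i,j\}})\\
 &\ge\sum_{i\ne j}I(X_j;Y_i\mid Y_{-\{i,j\}})=\sum_{i\ne j}\E D\big(P_j\|P_j^{(i)}\big),\label{eq:dp}
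\end{align}
where \eqref{eq:dp} uses data processing. Since $\He^2\le D$, the lemma follows.
\end{proof}

We fix this value of $t$ from now on.

\begin{lemma}\label{lem:decouple}
For $a\in\{1,2\}$,
\begin{align}
 \Omega_a(Q)\le\E\,\Omega_a(P)+4\sqrt{\log q}\,\big(k\eta\delta^{1-k}\big)^{1/4}.
\end{align}
\end{lemma}
\begin{proof}
Fix $s\in\F$ with support $S$. Let $Q^S=\mathrm{Law}(X_S\mid Y_{-S})$, with marginals $Q_i^S$. For $i\in S$, put
\begin{align}
 \Delta_{i,S}=I(X_i;X_{S\setminus\{i\}}\mid Y_{-S})=\E\big[\phi_i(T\cup S)-\phi_i(T\setminus S)\big].
\end{align}
By the chain rule and by data processing, respectively,
\begin{align}
 \E D\Big(Q^S\Big\|\prod_{i\in S}Q_i^S\Big)&=\sum_{i\in S}H(X_i\mid Y_{-S})-H(X_S\mid Y_{-S})\le\sum_{i\in S}\Delta_{i,S},\\
 \E D\Big(\prod_{i\in S}P_i\Big\|\prod_{i\in S}Q_i^S\Big)&=\sum_{i\in S}I(X_i;Y_{S\setminus\{i\}}\mid Y_{-S})\le\sum_{i\in S}\Delta_{i,S}.
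\end{align}
Now (O2), (O1) and the triangle inequality for $\He$ give
\begin{align}\label{eq:onepattern}
 \omega_a(Q,s)\le\E\,\omega_a(Q^S,s_S)\le\E\,\omega_a(P,s)+4\Big(\sum_{i\in S}\Delta_{i,S}\Big)^{1/2}.
\end{align}

Next, fix $i$ with $d_i>0$. Let $S$ be random, conditioned to contain $i$, and independent of $T$. Let $\nu$, $\nu^+$ and $\nu^-$ be the laws of $T$, $T\cup S$ and $T\setminus S$, each with the index $i$ removed. The density of $\nu^+$ with respect to $\nu$ at a set $B$ is
\begin{align}
 \E_S\big[t^{1-|S|}\,\mathbf 1\{S\setminus\{i\}\subseteq B\}\big].
\end{align}
Its second moment under $\nu$ is $\E_{S,S'}\,t^{1-|S\cap S'|}\le1+\eta_i\delta^{1-k}$. Therefore $\|\nu^+-\nu\|_1\le(\eta_i\delta^{1-k})^{1/2}$. The same computation for complements, with $1-t\ge\delta$ in place of $t$, gives the same bound for $\|\nu^--\nu\|_1$. Since $0\le\phi_i\le\log q$, we obtain
\begin{align}
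 \E_S[\Delta_{i,S}\mid i\in S]\le\tfrac12\|\nu^+-\nu^-\|_1\log q\le(\eta_i\delta^{1-k})^{1/2}\log q .
\end{align}
Multiply by $d_i$ and sum over $i$, noting that $\sum_id_i\sqrt{\eta_i}\le\sqrt{k\eta}$. Averaging \eqref{eq:onepattern} over $s$ and applying Jensen's inequality completes the proof.
\end{proof}

The preceding lemmas use only $H(Q)\le M$. The next one uses the bound on the support.

\begin{lemma}\label{lem:tail}
Let $J\subseteq[1:n]$ be a fixed set with $|J|\le m$, where $m\ge2$, and put $\Lambda=2\log(qm)$. If $M\ge\delta^{-5}\Lambda^2$, then
\begin{align}
 \E\Big(\sum_{j\in J}H(P_j)-M\Big)_+^2\le C\delta^2M^2,
\end{align}
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
\emph{Step 1: one output has little effect on the total entropy.} We claim that any distributions $\mu,\mu'$ on $G_j$ satisfy
\begin{align}\label{eq:lip}
 \Big|\sqrt{H(\mu)+1/m}-\sqrt{H(\mu')+1/m}\Big|\le2\sqrt\Lambda\,\He(\mu,\mu').
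\end{align}
Join $\sqrt\mu$ to $\sqrt{\mu'}$ by the shortest arc $u(\cdot)$ on the unit sphere, at unit speed. Its length is at most $2\He(\mu,\mu')$. Along the arc, let $H=\sum_xu_x^2\log(1/u_x^2)$. Since $\sum_xu_x\dot u_x=0$,
\begin{align}
 |\dot H|=2\Big|\sum_x\dot u_xu_x\log\frac1{u_x^2}\Big|\le2\Big(\sum_xu_x^2\log^2\frac1{u_x^2}\Big)^{1/2}\le2\sqrt{\Lambda(H+1/m)} .
\end{align}
In the last step, the terms with $u_x^2\ge2^{-\Lambda}$ contribute at most $\Lambda H$. The other terms contribute at most $q2^{-\Lambda}\Lambda^2\le\Lambda/m$, because $y\log^2(1/y)$ increases on $[0,\frac1{16}]$ and $4\le\Lambda\le qm$. Integrating along the arc proves \eqref{eq:lip}.

Define
\begin{align}
 \Sigma=\sum_{j\in J}\Big(H(P_j)+\frac1m\Big),\qquad \Sigma^{(i)}=\sum_{j\in J}\Big(H(P_j^{(i)})+\frac1m\Big),\qquad z_i=\Big|\sqrt\Sigma-\sqrt{\Sigma^{(i)}}\Big| .
\end{align}
The triangle inequality in $\ell_2(J)$, together with \eqref{eq:lip} and \eqref{eq:choice}, gives
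\begin{align}\label{eq:z}
 \Lambda\sum_i\E z_i^2\le\frac{8\Lambda^2M}{\delta}\le8\delta^4M^2 .
\end{align}

\emph{Step 2: comparison with a sequential code length.} For $i\in J$, let
\begin{align}
 \pi_i(x)=\Big(1-\frac1m\Big)\PP(X_i=x\mid Y_{[1:i-1]})+\frac1{m|G_i|},\qquad L_i=\mathbf 1\{i\in R\}\log\frac1{\pi_i(X_i)} .
\end{align}
Then $0\le L_i\le\Lambda$. Let $Q_R$ be the marginal of $Q$ on $R$. The chain rule for probabilities and the bound $m\log\frac m{m-1}\le2$ give
\begin{align}
 \sum_{i\in J}L_i\le2+\log\frac1{Q_R(X_R)} .
\end{align}
Each $Q_R$ is supported on at most $2^M$ points, so $\PP(Q_R(X_R)<2^{-M-y})\le2^{-y}$ for $y\ge0$. Hence $\xi=(\sum_{i\in J}L_i-M)_+$ satisfies $\E\xi^2\le C$.

Put $c_i=(1-t)H(P_i)-L_i$. The event $i\in R$ is independent of $(X,Y_{-i})$, and $\pi_i$ is a function of $Y_{-i}$. Therefore
\begin{align}\label{eq:gibbs}
 \E[c_i\mid Y_{-i}]=-(1-t)D(P_i\|\pi_i)\le0 .
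\end{align}
We also have the pointwise bounds
\begin{align}\label{eq:c}
 |c_i|\le\Lambda,\qquad\sum_{i\in J}c_i^2\le\Lambda(\Sigma+M+\xi),\qquad\sum_{i\in J}c_i\ge(1-t)\Sigma-M-1-\xi .
\end{align}

\emph{Step 3: testing against the excess entropy.} Let
\begin{align}
 F=\Big(\Sigma-\frac M{1-t}\Big)_+,\qquad F^{(i)}=\Big(\Sigma^{(i)}-\frac M{1-t}\Big)_+,\qquad f=(\E F^2)^{1/2}.
\end{align}
Then $\Sigma\le2M+F$ and $|F-F^{(i)}|\le2\sqrt\Sigma\,z_i+z_i^2$. We obtain
\begin{align}
 \tfrac12f^2-Cf&\le\E\Big[F\sum_{i\in J}c_i\Big]\label{eq:t1}\\
 &\le\sum_{i\in J}\E\big[|F-F^{(i)}|\,|c_i|\big]\label{eq:t2}\\
 &\le2\Big(\Lambda\sum_i\E z_i^2\Big)^{1/2}\big(\E[\Sigma(\Sigma+M+\xi)]\big)^{1/2}+\Lambda\sum_i\E z_i^2\label{eq:t3}\\
 &\le C\delta^2M(M+f).\label{eq:t4}
\end{align}
Here \eqref{eq:t1} uses the last bound in \eqref{eq:c}. Inequality \eqref{eq:t2} uses \eqref{eq:gibbs} and the fact that $F^{(i)}$ is a nonnegative function of $Y_{-i}$. Inequality \eqref{eq:t3} uses Cauchy--Schwarz and the first two bounds in \eqref{eq:c}, and \eqref{eq:t4} uses \eqref{eq:z}.

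Since $\delta M\ge1$, this quadratic inequality gives $f\le C\delta M$. The lemma follows because $\sum_{j\in J}H(P_j)\le\Sigma$ and $M/(1-t)\le M+4\delta M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:functional}}\label{app:functional}
Let $\delta$ be as in \eqref{eq:delta}. All overlaps lie in $[0,1]$, so we may assume that $\delta$ is smaller than any given constant depending on $k$ and $q$. Then $M\ge\delta^{-6}$ is large.

To \emph{freeze} a coordinate of a product distribution is to replace its factor by the point mass at $0$. By (O3), this affects only the patterns whose support contains that coordinate. We record two estimates, valid for every product distribution $P$.

First, for every $M'>0$, we can freeze coordinates to obtain a product $P'$ with
\begin{align}\label{eq:freeze}
 H(P')\le M',\qquad\Omega_a(P)\le\Omega_a(P')+\frac{k\big((H(P)-M')_++\log q\big)}{M'} .
\end{align}
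Indeed, suppose that $H(P)>M'$. Order the coordinates of positive entropy by increasing $d_i/H(P_i)$. Freeze the shortest initial segment $I$ with $\sum_{i\in I}H(P_i)\ge H(P)-M'$. This sum is at most $H(P)-M'+\log q$. The ordering gives $\sum_{i\in I}d_i\le\frac k{H(P)}\sum_{i\in I}H(P_i)$, which proves \eqref{eq:freeze}.

Second, let $J=\{i:d_i\ge\delta^2/M\}$, so that $|J|\le kM/\delta^2$. Let $P^J$ be $P$ with every coordinate outside $J$ frozen. By (O3) and Cauchy--Schwarz,
\begin{align}\label{eq:light}
 \Omega_a(P)-\Omega_a(P^J)\le2\sum_{i\notin J}d_i\sqrt{H(P_i)}\le2\delta\sqrt{kH(P)/M}.
\end{align}

Now let $P$ be the random product distribution of Appendix~\ref{app:post}. Lemma~\ref{lem:tail} applies with $m=\lceil kM/\delta^2\rceil$, because $\delta^{-5}\le M^{5/6}$ and $\Lambda\le C\log M$. Hence
\begin{align}
 \Omega_a(Q)&\le\E\,\Omega_a(P)+C\delta\label{eq:u1}\\
 &\le\E\,\Omega_a(P^J)+C\delta\label{eq:u2}\\
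 &\le\Psi_a(M)+\frac kM\big(\E(H(P^J)-M)_++\log q\big)+C\delta\label{eq:u3}\\
 &\le\Psi_a(M)+C\delta.\label{eq:u4}
\end{align}
Here \eqref{eq:u1} is Lemma~\ref{lem:decouple} with $\eta\le\delta^{k+3}$, and \eqref{eq:u2} uses \eqref{eq:light} and $\E H(P)\le2M$. Inequality \eqref{eq:u3} is \eqref{eq:freeze} with $M'=M$, and \eqref{eq:u4} uses Lemma~\ref{lem:tail}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The upper bounds on $\rho_\F(N)$ and $\lambda_\F(N)$ follow from Theorem~\ref{thm:functional}. For the lower bounds, we again assume that $\delta$ is small.

Let $P$ attain $\Psi_a((1-2\delta)M)$. By \eqref{eq:freeze} and \eqref{eq:light}, we have $\Omega_a(P^J)\ge\Psi_a(M)-C\delta$. Let
\begin{align}
 U=\{x:P^J(x)\ge2^{-(1-\delta)M}\},
\end{align}
so that $|U|\le N^{1-\delta}$. Under $P^J$, the variable $-\log P^J(X)$ is a sum of $|J|$ independent terms, each of variance at most $C$. Its mean is at most $(1-2\delta)M$. Chebyshev's inequality gives
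\begin{align}
 P^J(G\setminus U)\le\frac{C|J|}{\delta^2M^2}\le\frac C{\delta^4M}\le C\delta^2 .
\end{align}
Let $Q$ be $P^J$ conditioned on $U$. Then $\He(Q,P^J)^2\le2P^J(G\setminus U)$, so (O1) gives $\Omega_a(Q)\ge\Psi_a(M)-C\delta$.

For $a=2$, take $V_2=U$, which has $\lambda(V_2)\ge\Omega_2(Q)$. For $a=1$, the level sets $U_y=\{x:Q(x)>y\}$ satisfy
\begin{align}
 \int_0^{\max Q}|U_y|\,dy=1,\qquad\int_0^{\max Q}|U_y|\,\rho(U_y)\,dy=\Omega_1(Q).
\end{align}
Hence one of them, $V_1$, has $\rho(V_1)\ge\Omega_1(Q)$. Both $V_1$ and $V_2$ are threshold sets for the weights $w_i=-\log P_i^J$, with infinite values replaced by a large number.

It remains to reach size exactly $N$. Adding vertices cannot decrease $\lambda$. For $\rho$, we apply the following lemma to $V_1$, noting that $|V_1|/N\le2^{-\delta M}\le\delta$. \qed

\begin{lemma}\label{lem:pad}
If $V\ne\emptyset$ and $|V|\le N\le|G|$, then $\rho_\F(N)\ge(1-|V|/N)\rho(V)$.
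\end{lemma}
\begin{proof}
For $A\subseteq G$, let $\partial A$ count the pairs $(x,s)\in A\times\F$ with $x+s\notin A$. For nonempty $A$, this equals $|\F||A|(1-\rho(A))$. Let $A\ne G$. For $y\in G$, let $a_y=|(V+y)\setminus A|$, and let $b_y$ count the pairs $(x,s)$ with $x\in(V+y)\setminus A$ and $x+s\notin V+y$. Adding $V+y$ to $A$ increases $|A|$ by $a_y$ and increases $\partial A$ by at most $b_y$.

We have $\sum_ya_y=|V|\,|G\setminus A|$ and $\sum_yb_y=\partial V\,|G\setminus A|$. Thus some $y$ has $a_y>0$ and $b_y/a_y\le\partial V/|V|$. Start from $A=\emptyset$, and add such translates as long as $|A|\le N-|V|$. The final set has $N-|V|<|A|\le N$ and $\rho(A)\ge\rho(V)$. Complete it with arbitrary points.
\end{proof}

\section{Proof of Theorem~\ref{thm:graphs}}\label{app:graphs}
In this appendix, all constants are absolute.

\emph{Step 1: another form of $\Theta$.} We show that
\begin{align}\label{eq:theta}
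 \Theta(x)=\max\Big\{\sum_{\{i,j\}\in\F}2\min\{p_i,p_j\}:\ p\in[0,\tfrac12]^n,\ \sum_ih(p_i)\le x\Big\}.
\end{align}
The definition of $\Theta$ is this maximum restricted to vectors that take at most one value in $(0,\frac12)$, with $A=\{i:p_i=\frac12\}$ and $B=\{i:p_i>0\}$.

Choose a maximizer in \eqref{eq:theta} with as few distinct values in $(0,\frac12)$ as possible. Suppose that it has two such values, $y$ and $z$. Vary $(y,z)$ over the closed polygon on which the order of all the values, including $0$ and $\frac12$, is weakly preserved. The objective is affine there, so it is constant on some chord through the given point. The entropy is concave on this chord, so one endpoint of the chord is feasible. That endpoint has fewer distinct values in $(0,\frac12)$, a contradiction.

\emph{Step 2: growth of $\Theta$.} For $M'\ge\delta^{-2}$ and $x\ge0$, we show that
\begin{align}\label{eq:growth}
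 \Theta(x)\le(1+C\delta)\max\{1,x/M'\}^2\,\Theta(M').
\end{align}
Assume that $x>M'$, and take a maximizer in \eqref{eq:theta}. Split the coordinates greedily into $K$ groups of entropy at most $\delta M'+1$, all but one of which have entropy at least $\delta M'$. Then $K-1\le x/(\delta M')$. Let $b=\lfloor M'/(\delta M'+1)\rfloor\ge1/\delta-2$.

If $K\le b$, the maximizer is already feasible for $M'$. Otherwise, keep $b$ groups chosen uniformly at random and set $p_i=0$ elsewhere. The result is feasible for $M'$. Each pair is kept with probability at least
\begin{align}
 \frac{b(b-1)}{K(K-1)}\ge\Big(\frac{b-1}{K-1}\Big)^2\ge(1-3\delta)^2\Big(\frac{M'}x\Big)^2,
\end{align}
which proves \eqref{eq:growth}.

\emph{Step 3: the upper bound.} Let $Q$ be uniform on a set $V$ of size $N$, and use the notation of Appendix~\ref{app:post}. Let $p_j$ and $p_j^{(i)}$ be the smaller of the two probabilities of $P_j$ and of $P_j^{(i)}$, respectively. By (O2), applied first to condition on $Y_{-\{i,j\}}$ and then to pass to a single coordinate,
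\begin{align}
 \omega_1(Q,\{i,j\})\le\E\,2\min\big\{p_i^{(j)},p_j^{(i)}\big\}.
\end{align}
Also $\sqrt{p_j^{(i)}}\le\sqrt{p_j}+\He(P_j,P_j^{(i)})$, and hence
\begin{align}
 p_j^{(i)}\le(1+\delta)p_j+\frac2\delta\He\big(P_j,P_j^{(i)}\big)^2 .
\end{align}
Summing over the edges of $\Gamma$ and using \eqref{eq:theta} and \eqref{eq:choice}, we get
\begin{align}
 \frac{2e(V)}N\le(1+\delta)\,\E\,\Theta(H(P))+\frac{8M}{\delta^2}.
\end{align}
The hypothesis on $M$ allows us to apply Lemma~\ref{lem:tail} with $J=[1:n]$, $m=n$ and $q=2$. It gives $\E\max\{1,H(P)/M\}^2\le1+C\delta$. The upper bound now follows from \eqref{eq:growth}.

\emph{Step 4: the lower bound.} Let $(A,B,p)$ attain $\Theta((1-2\delta)M)$, and put $l=|B\setminus A|$. Let $\mathcal B\subseteq\{0,1\}^{B\setminus A}$ be the smallest Hamming ball centered at $0$ with $|\mathcal B|\ge2^{lh(p)}$. Then $|\mathcal B|\le(n+1)2^{lh(p)}$. Let $V=\{0,1\}^A\times\mathcal B$, with zeros outside $B$. Since $\log(n+1)\le\delta M$, we have $|V|\le N^{1-\delta}$.

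Let $X$ be uniform on $V$. If $l>0$, the coordinates in $B\setminus A$ have a common mean $\bar p\le\frac12$. Subadditivity of entropy gives $lh(\bar p)\ge\log|\mathcal B|$, so $\bar p\ge p$. Flipping a pair inside $A$ always keeps $X$ in $V$. Since $\mathcal B$ is a down-set, flipping one position in $A$ and one in $B\setminus A$ does so with probability $2\bar p$. Since $\mathcal B$ is also symmetric, flipping $i,j\in B\setminus A$ does so with probability
\begin{align}
 \PP(X_i\ne X_j)+2\,\PP(X_i=X_j=1)=2\bar p .
\end{align}
Thus the average degree of $V$ is at least $\Theta((1-2\delta)M)$. By \eqref{eq:growth}, this is at least $(1-C\delta)\Theta(M)$. Lemma~\ref{lem:pad} gives a set of size exactly $N$, at the cost of a factor $1-2^{-\delta M}\ge1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:subspaces}}\label{app:subspaces}
\begin{lemma}\label{lem:subspace}
For every distribution $Q$ on a finite vector space over $\mathbb F_2$, there is a random subspace $W$ with $\E\dim W\le H(Q)$ and
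\begin{align}
 \PP(s\in W)\ge\max\{\omega_1(Q,s),\,\omega_2(Q,s)^2\}\qquad\text{for all }s .
\end{align}
\end{lemma}
\begin{proof}
Let $X\sim Q$. For $s\ne0$, let $\beta(s)\in[0,1]$ be the entropy of $X$ given the unordered pair $\{X,X+s\}$. Let $p\le\frac12$ be the smaller conditional probability within this random pair. Then
\begin{align}
 \beta(s)=\E h(p),\qquad\omega_1(Q,s)=\E\,2p,\qquad\omega_2(Q,s)=\E\,2\sqrt{p(1-p)} .
\end{align}
Since $h(p)\ge4p(1-p)\ge2p$, Jensen's inequality shows that $\beta(s)$ is at least both $\omega_1(Q,s)$ and $\omega_2(Q,s)^2$.

List the nonzero vectors by nonincreasing $\beta$, and select a basis $s_1,s_2,\dots$ greedily. In this basis, $\beta(s_j)$ is the entropy of the $j$th coordinate of $X$ given all the others. The chain rule gives $\sum_j\beta(s_j)\le H(Q)$. For $u$ uniform on $[0,1]$, let $W=\operatorname{span}\{s_j:\beta(s_j)>u\}$. Then $\E\dim W=\sum_j\beta(s_j)$. Every $s\ne0$ is a sum of basis vectors $s_j$ with $\beta(s_j)\ge\beta(s)$, so $\PP(s\in W)\ge\beta(s)$.
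\end{proof}

\emph{Proof of Part 1).} Apply Lemma~\ref{lem:subspace} to the uniform distribution on $V$. Since $\hat\sigma$ is concave and nondecreasing,
\begin{align}
 \rho(V)\le\E\rho(W)\le\E\,\hat\sigma(\dim W)\le\hat\sigma(\log|V|).
\end{align}

\emph{Proof of Part 2).} Let $M=\log N$, and let $P$ attain $\Psi_2(M)$. Apply Lemma~\ref{lem:subspace} independently to each $P_i$, and let $W=W_1\times\dots\times W_n$. Since $\omega_2$ is multiplicative over products, $\PP(s\in W)\ge\omega_2(P,s)^2$. Jensen's inequality gives $\E\rho(W)\ge\Psi_2(M)^2$.

The dimension of $W$ has mean at most $M$ and variance at most $M\log q$. Hence $\E(\dim W-M)_+\le\sqrt{M\log q}$. Freezing coordinates of the uniform distribution on $W$ produces the uniform distribution on a smaller subspace. So \eqref{eq:freeze} gives
\begin{align}
 \Psi_2(M)^2\le\E\rho(W)\le\sigma(M)+CM^{-1/2}.
\end{align}
Theorem~\ref{thm:main} now gives $\lambda_\F(N)^2\le\sigma(M)+C\delta$. Finally, \eqref{eq:factor2} follows from $\rho_\F(N)\le\lambda_\F(N)$ and $1-\rho^2\le2(1-\rho)$. \qed

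\end{document}
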